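# Edge-Disjoint Paths in Okamura-Seymour Instances without Congestion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the maximum edge-disjoint paths problem on *Okamura-Seymour* (OS) instances: undirected planar graphs with all terminals on one face. These instances have a constant factor approximation if every edge may carry two paths. Without congestion the flow relaxation has an $\Omega(\sqrt n)$ integrality gap on them, and to our knowledge only the general $O(\sqrt n)$ approximation was known.

We give a randomized polynomial time poly-logarithmic approximation for OS instances with no congestion. It makes no assumption on degrees or connectivity. The algorithm treats the nodes at which paths can cross as a scarce resource. It measures this resource by a density condition in the planar dual, and shows that any set of such nodes meeting the condition can be wired into a permutation network.

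**Keywords:** Edge-disjoint Paths, Planar Graphs, Homotopic Routing.

## 1. INTRODUCTION

### 1.1 Edge-Disjoint Paths, Congestion, and Crossings

In the *maximum edge-disjoint paths* problem (MEDP) we are given an undirected graph $G$ and $k$ pairs of nodes, called *terminals*. A set of pairs is *routable* if its pairs can be joined by edge-disjoint paths, and we seek a largest routable set. Integer capacities are allowed and amount to parallel edges. A solution has *congestion* $c$ if it uses each edge at most $c$ times.

The multicommodity flow relaxation yields an $O(\sqrt n)$ approximation [4], and its integrality gap is $\Omega(\sqrt n)$ [15]. The gap example is a planar graph of degree three with the terminals on its boundary. Every two pairs have to cross, and two edge-disjoint paths cannot cross at a node of degree three.

Congestion removes this obstruction. Chekuri, Khanna and Shepherd [3] obtained an $O(1)$ approximation with congestion 4 in planar graphs, later improved to congestion 2 [26]. Their algorithm reduces the problem to instances with all terminals on one face, which they call *OS instances*. There it selects demands that satisfy the cut condition and routes them half-integrally by the Okamura-Seymour theorem [21].

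### 1.2 Maximum Edge-Disjoint Paths in OS Instances

The gap example is itself an OS instance, so the last step of [3] cannot be made integral. We ask whether this is a limitation of the relaxation or of the problem. *Can MEDP be approximated well on OS instances with no congestion?*

Deciding routability in an OS instance is NP-complete [25, 19]. Good approximations are known at two extremes. In an Eulerian or 4-edge-connected planar graph crossings are cheap, and the flow relaxation gives an $O(\log n)$ approximation [16]. In a graph of maximum degree three crossings are impossible, and the $O(\log k)$ approximation of Chuzhoy, Kim and Li [8] for node-disjoint paths in a disc applies. A general OS instance permits crossings in some places and forbids them in others. Our result covers all of these instances.

**THEOREM 1.1.** *There is a randomized polynomial time algorithm for MEDP in undirected planar graphs with integer capacities and all terminals on one face that, with high probability, routes $\mathrm{OPT}/\log^{O(1)} n$ pairs with no congestion. Here $\mathrm{OPT}$ is the integral optimum and $n$ is the number of nodes plus the number of pairs.*

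It matters that both ends of each pair are on the face. If only one end is, then MEDP has no $2^{c\sqrt{\log n}}$ approximation for some $c>0$, unless $NP\subseteq DTIME(n^{O(\log n)})$ [9].

### 1.3 Outline

**Counting Crossings:** We may assume that all degrees are at most four, so that a node hosts at most one crossing. At a poly-logarithmic loss, an optimal solution consists of nested *blocks*, in each of which $b$ paths cross $b$ others. The crossings within a nested family cannot be crowded: a dual ball of radius $\rho$, together with everything it encloses, contains $O(\rho\min(\rho,b))$ of them. We prove a converse. A set of usable nodes that obeys this bound can route nested blocks of size $O(b)$, at a rate of one pair per $b\log^{O(1)}n$ nodes.

**Outline of the Algorithm:** The algorithm first marks a maximal set of nodes that obeys the density bound. It then finds many far-apart connected sets in the dual, each containing suitable pairs and enough marked nodes. This is done by dynamic programming or by single-commodity flows, depending on how the optimum reaches its crossings (Section 3).

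Within each such set we place the switches of a permutation network at marked nodes. The wires are first drawn along a tree, with large congestion, and then pulled apart by a homotopy (Section 4).

**Other Related Work:** Constant factor approximations without congestion are known for trees [15], outerplanar graphs [20] and graphs of bounded treewidth [5]. Chudnovsky, Dvořák, Klimošová and Seymour [7] showed qualitatively that many 4-edge-connected nodes in a large wall yield a grid immersion. Theorem 3.2 is a quantitative statement of this kind, with prescribed terminals.

Several of our tools adapt earlier ideas. The dyadic grouping of pairs and the dynamic program over nested intervals follow [8]. Our dual distance is a variant of that of Robertson and Seymour [22]. The density bound resembles local density for bandwidth [12]. Routing through a hierarchy of well-separated clusters appears in [1, 10]. The straightening step is a form of Schrijver's method [23, 24], and we include a proof of the version we need.

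## 2. PRELIMINARIES

**Simplifying the Input Instance:** We treat components separately, cap capacities at $k$, and replace them by parallel edges. Each terminal is moved to a new leaf in the outer face. A node of degree $\delta>4$ is replaced by a $\delta\times\delta$ grid with its edges attached along the top row. None of this changes the routable sets.

Thus $G$ is connected, has maximum degree four, and is drawn in a disc with its $2k$ terminals as leaves on the bounding circle. From now on $n$ counts the nodes and edges of this graph; it is polynomial in the original $n$. Number the terminals $1,\dots,2k$ around the circle. The smaller end of a pair is its *source* and the larger its *sink*. A pair $st$ *crosses* $s't'$ if $s<s'<t<t'$, and *surrounds* it if $s<s'<t'<t$.

**The Dual Disc:** The graph $D$ has a node for each region into which $G$ cuts the disc, and an edge dual to each edge of $G$. The regions that touch the circle are the *sectors* $z_0,\dots,z_{2k}=z_0$, where $z_i$ follows terminal $i$. They form a cycle $\partial$ that bounds $D$. We identify each terminal with the edge of $\partial$ dual to its own edge.

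A cut $\delta(R)$ of $D$ is dual to a subgraph of $G$ with even degree at all non-terminals. An $s$-$t$ path is dual to the cut of a set $R$ with $R\cap\partial=\{z_s,\dots,z_{t-1}\}$. Conversely, if $R$ meets $\partial$ in this way and both $R$ and its complement are connected, then $\delta(R)$ is dual to an $s$-$t$ path. If $X\subseteq V(D)$ is connected, the boundaries of its regions form a connected subgraph $G_X$ of $G$.

**Filled Distance:** Let $d$ be the distance in $D$, and $N_\rho(X)$ the set of nodes within distance $\rho$ of $X$. The *filling* $[X]$ consists of the nodes all of whose paths to $\partial$ meet $X$. Put $T_\rho(X)=[N_\rho(X)]$, and note that $N_{\rho'}(T_\rho(X))\subseteq T_{\rho+\rho'}(X)$.

We call $T_\rho(z)$ a *filled ball*. Let $\hat d(x,y)$ be the least radius of a filled ball containing $x$ and $y$. For each node $v$ of $G$ fix an incident region $x_v$. When we measure distances from $v$, or say that $v$ lies in a subset of $V(D)$, we refer to $x_v$. If a cycle in $D[X]$ encloses $v$, then $v$ lies in $[X]$.

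**LEMMA 2.1.**

*(a) If $X,Y$ are disjoint and connected, then $[X],[Y]$ are disjoint or nested. They are disjoint if both $X$ and $Y$ contain sectors.*

*(b) $\hat d$ is a pseudometric and $\hat d\le d$. A $\hat d$-ball of radius $\rho$ is connected and lies in a filled ball of radius $3\rho$.*

*(c) If every component of $X$ contains a sector and $\hat d(x,[X])\le\rho$, then $x\in T_{2\rho}(X)$.*

PROOF. (a) If $Y\subseteq[X]$ then $[Y]\subseteq[X]$, and $Y$ has no sector. Suppose neither set is in the filling of the other. Then $Y$ avoids $[X]$. So the connected set $[X]$ lies in the component of $D-Y$ containing $X$, and that component is outside $[Y]$.

(b) Suppose filled balls of radii $\rho$ and $\rho'$ meet. By (a), either they are nested, or the balls themselves meet and lie in a common ball of radius $\rho+\rho'$. This gives the triangle inequality. The $\hat d$-ball around $x$ is the union of the filled balls of radius $\rho$ containing $x$. If $T_\rho(z)$ is a maximal one, all of them lie in $T_{3\rho}(z)$.

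(c) Let $B$ be a ball of radius $\rho$ whose filling contains $x$ and some $y\in[X]$. If $B$ meets $X$ we are done. Otherwise take a path from $y$ to $\partial$ inside $[X]$. It meets $B$, so $B\subseteq[X]$ and $x\in[X]$. □

**Basins:** The *depth* of a region is its distance to $\partial$. Delete from $G$ each edge that has depth at most $w$ on both sides. The remaining components are the *$w$-basins*. A region of depth more than $w$ has its whole boundary in one basin.

**LEMMA 2.2.** *Two distinct $w$-basins lie on opposite sides of a cut of $G$ whose dual edges lie on a walk of length at most $2w+1$.*

PROOF. Identifying the sectors turns $D$ into the planar dual of $G$. Take a breadth-first tree from the identified node. The cut around the first basin is a sum modulo 2 of fundamental cycles of deleted edges. Each such cycle consists of deleted edges and lies on a walk of length at most $2w+1$ in $D$. Viewed as cuts of $G$, none of them splits a basin, and by parity one separates the two basins. □

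**Frames and Chains:** A *frame* $Q=(I,J)$ consists of paths $I=z_a\dots z_{a'}$ and $J=z_c\dots z_{c'}$ of $\partial$ with $a\le a'\le c\le c'$. Let $\mathrm{In}(Q)=z_{a'}\dots z_c$, and let $\mathrm{Out}(Q)$ be the path from $z_{c'}$ through $z_0$ to $z_a$. A pair lies in $Q$ if its source is an edge of $I$ and its sink is an edge of $J$. Frames are ordered by inclusion of both paths.

A *chain* is a sequence of frames $Q_1,\dots,Q_t$ with both paths of $Q_{j+1}$ in $\mathrm{In}(Q_j)$. The *span* of $Q_i,\dots,Q_j$ is the least frame containing them. Given a monotone function $\varphi$ on frames, the chain is *$c$-spread* if every such span has $\varphi\ge c(j-i+1)$.

**LEMMA 2.3.** *Suppose some frames are declared good, and a frame $Q$ contains a $1$-spread chain of $t$ good frames. Then we can find in polynomial time a $\frac14$-spread chain of more than $t/2$ good frames in $Q$.*

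PROOF. A frame has rank 0 if it is good and $\varphi\ge1$. It has rank $a+1$ if $\varphi\ge2^{a+1}$ and it is the span of a chain of two frames of rank $a$. Ranks are computed by dynamic programming, and rank $\lfloor\log t\rfloor$ occurs in $Q$. Unfold a frame of largest rank into good frames. Any $u$ consecutive ones include all the frames of a subproblem of some rank $a$ with $2^a>u/4$. □

**Results from the Literature:** We use the following facts. The objects in them can be found in randomized polynomial time.

* **(P)** [13] There is $\sigma=O(\log n)$ with the following property. For every $\Delta>0$, a graph with positive edge lengths and at most $n$ nodes has a partition into *cells*, each inducing a subgraph of diameter at most $\Delta$, such that every ball of radius $\Delta/\sigma$ meets at most $\sigma$ cells.
* **(U)** [18] There is an integer $\Lambda=O(\log n)$ such that every metric space on at most $n$ points has a subset, containing at least half the points, that embeds in an ultrametric with distortion $\Lambda$. In this subset, the ends of a sequence with steps at most $\rho$ are at distance at most $\Lambda\rho$.
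* **(C)** [6] Suppose supplies at the nodes of a digraph can be sent to at most $k$ sinks so that each node, sinks included, carries at most $\theta$. Then there are node-disjoint in-trees rooted at the sinks that cover all supplies, each with total supply at most $(1+\ln k)\theta$.
* **(S)** The maximum flow into a set of sinks is a monotone submodular function of the set [17]. Greedily distributing items among monotone submodular functions achieves half the best total value [14].

## 3. THE APPROXIMATION ALGORITHM

A *dyadic interval* of level $a$ is a set of terminals $\Gamma=\{(i-1)2^a+1,\dots,i2^a\}\cap\{1,\dots,2k\}$. A pair *belongs* to the smallest dyadic interval containing both its ends. The sectors between two consecutive terminals of $\Gamma$ are its *inner* sectors, and the one between its two halves is its *middle* sector.

The algorithm tries every level and all powers of two $b,w,\theta\le n$. For each choice it runs the procedures of Sections 3.3 and 3.4. It also runs a procedure for solutions without crossings (Section 3.2), and it returns the best routing found. Below, basins are $w$-basins unless we say otherwise.

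Let $A_\Gamma$ be the maximal subpath of $\partial$ through the middle sector whose nodes are at distance more than $40w$ from all sectors not inner to $\Gamma$. We ignore $\Gamma$ if there is no such path. Splitting $A_\Gamma$ at the middle sector gives a frame $Q_\Gamma$.

### 3.1 Choosing Pairs and Marking Nodes

Let $K$ be a basin without terminals. For a cyclic interval $Y$ of terminals, let $\kappa(Y)$ be the least size of a cut of $G$ separating $Y$ from $K$. A set of pairs is *$c$-linked* to $K$ if every such $Y$ contains at most $c\kappa(Y)$ of its terminals. It is *blocked* if it splits into parts of at most $2b$ pairs such that every pair of an earlier part surrounds every pair of a later part.

**LEMMA 3.1.** *For each frame $Q$ we can compute a blocked, $O(1)$-linked set $\mathcal S(Q,K)$ of pairs in $Q$ with the following guarantee. Suppose $Q$ contains a chain of $t$ frames with $b$ pairs in each, and these $tb$ pairs are $512$-linked. Then $|\mathcal S(Q,K)|=\Omega(tb)$.*

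PROOF. In each frame choose a maximal 512-linked set $\mathcal G$. Every other pair of the frame has an end in an interval $Y$ that contains at least $256\kappa(Y)$ terminals of $\mathcal G$. A minimal family of these intervals with the same union covers each terminal at most twice, so it has $\sum256\kappa(Y)\le4|\mathcal G|$. Hence every 512-linked set in the frame has at most $9|\mathcal G|$ pairs.

Call the frame good if $|\mathcal G|\ge b/9$, and keep at most $2b$ of these pairs. Put $\varphi(I,J)=512\min(\kappa(I),\kappa(J))/b$. The assumed chain is 1-spread and consists of good frames. Apply Lemma 2.3 and output the union of the sets $\mathcal G$ along the resulting chain.

An interval $Y$ meets the paths of this chain in at most four runs. The two end paths of a run contribute at most $512\kappa(Y)$ terminals each. If $u$ further paths of the run lie inside $Y$, then $u/4\le512\kappa(Y)/b$, so they contribute at most $2bu=O(\kappa(Y))$. □

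Put $\psi(\rho)=\rho\min(\rho,b)$. A node $v$ is *eligible* if it has four edge-disjoint paths to the terminals and $\hat d(v,\partial)>2w$. Let $M_K$ be a maximal set of eligible nodes of $K$ such that every $\hat d$-ball of integer radius $\rho$, with $1\le\rho\le w$, contains at most $\psi(\rho)$ of them. These nodes are *marked*. The next theorem is proved in Section 4.

**THEOREM 3.2.** *Let $A\subseteq V(D)$ be connected and contain both paths of a frame $Q$ with $\mathcal S(Q,K)\ne\emptyset$. Let $1\le r\le w$ be an integer. In randomized polynomial time we can route at least*
$$\frac{\min\{\,r,\ |\mathcal S(Q,K)|,\ |M_K\cap[A]|/b\,\}}{\log^{O(1)}n}$$
*pairs of $\mathcal S(Q,K)$, using only edges dual to those of $D[T_{3r}(A)]$.*

We call $A$ a *support*. By Lemma 2.1(a), supports with disjoint $3r$-neighbourhoods can be used simultaneously. It remains to find many of them.

### 3.2 Finding the Crossings of an Optimal Solution

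**LEMMA 3.3.** *Let $R_1,\dots,R_p\subseteq V(D)-z_0$ have pairwise disjoint cuts and meet $\partial$ in distinct nonempty paths $Y_1,\dots,Y_p$. We can replace them by sets with the same properties and the same $Y_i$ such that each $R_i$ and its complement are connected, $Y_i\subseteq Y_j$ implies $R_i\subseteq R_j$, and $Y_i\cap Y_j=\emptyset$ implies $R_i\cap R_j=\emptyset$.*

PROOF. Minimize first $\sum|\delta(R_i)|$ and then $\sum|R_i||V(D)\setminus R_i|$. The first choice gives connectivity. If nesting fails, replace $R_i,R_j$ by their intersection and union. If disjointness fails, replace them by their two differences. No edge lies in more cuts than before, and the second sum decreases. □

A *block* consists of $b$ red and $b$ blue pairs whose terminals appear in the order red sources, blue sources, red sinks, blue sinks. Blocks are *nested* if every pair of an earlier one surrounds every pair of a later one. Let $C$ be a sufficiently large constant.

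**LEMMA 3.4.** *One of the following holds.*

*(i) There is a routable set of $\Omega(\mathrm{OPT}/\log^4n)$ pairs, no two of which cross.*

*(ii) For some level and some power of two $b\ge C\log n$, there is a routable set of $\Omega(\mathrm{OPT}/\log^3n)$ pairs that belong to intervals of this level and form nested blocks in each interval.*

PROOF. Keep the optimal pairs of the most popular level. Consider $u\ge2$ of them that belong to one interval. Let $X$ be the pairs with the $\lfloor u/2\rfloor$ first sources, and $X'$ those with the $\lfloor u/2\rfloor$ last sinks. Colour $X\setminus X'$ red and $X'\setminus X$ blue. The two colour classes have equal size and appear in the order required of a block.

If each class has at least $u/(8\log n)$ pairs, keep only these classes and stop. Otherwise discard them and recurse on $X\cap X'$ and on the pairs outside $X\cup X'$. The former surround the latter. The recursion has depth at most $2\log n$, so it discards at most half of all pairs.

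We obtain $\Omega(\mathrm{OPT}/\log^2n)$ pairs, in single pairs and in blocks of various sizes. Round the block sizes down to powers of two and keep the most popular size. If it is below $C\log n$, or single pairs are most popular, keep one pair from each block. □

Case (i) reduces to node-disjoint paths. Create a node for each edge of $G$. For each non-terminal, join its consecutive edges and add a hub adjacent to all its edges. This graph is drawn in a disc, and its node-disjoint routings give edge-disjoint routings in $G$.

By Lemma 3.3, the pairs in (i) have paths that bound a laminar family of sets. Two such paths never alternate around a node, so they become node-disjoint in the new graph. The $O(\log k)$ approximation for node-disjoint paths in a disc [8, Theorem 1.1] therefore handles case (i). We assume (ii) from now on.

**Sorting the Paths:** Consider an interval $\Gamma$ with $\ell$ red pairs, and let $L=\Omega(\mathrm{OPT}/\log^3n)$ be the sum of $\ell$ over all intervals. Each red path bounds a set of regions avoiding $z_0$. Replace these sets by the sets $R_i$ of regions lying in at least $i$ of them, and form $R'_j$ from the blue paths in the same way. All cuts remain disjoint. Now apply Lemma 3.3 to the sets of all intervals together.

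We get nested families $R_1\supseteq\dots\supseteq R_\ell$ and $R'_1\supseteq\dots\supseteq R'_\ell$, bounded by edge-disjoint paths $P_i$ and $P'_j$. The $t$-th block owns the indices in $((t-1)b,tb]$. Its terminals are the ends of the paths with these indices, although they may now be paired differently.

Let $f(x)$ and $f'(x)$ count the sets $R_i$ and $R'_j$ containing $x$. The functions $f$, $f'$ and $f+f'$ are 1-Lipschitz for $d$. The functions $f$ of different intervals are positive on disjoint sets. Every nonempty set $\{f\ge a\}$ or $\{f<a\}$ is connected and contains a sector. So $f$ takes its extremes over a filled ball on the ball itself, and
$$|f(x)-f(y)|\le2\hat d(x,y).\tag{1}$$
The same holds for $f'$. Also, $f+f'$ vanishes on the sectors not inner to $\Gamma$ and increases along $\partial$ towards the middle sector. Hence $A_\Gamma$ contains every sector with $f+f'>40w$.

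If $i$ and $j$ belong to one block, then $P_i$ and $P'_j$ share a node $v_{ij}$, which we call a *crossing*. Degrees are at most four, so these nodes are distinct. On the regions around $v_{ij}$ we have $f\in\{i-1,i\}$ and $f'\in\{j-1,j\}$. A crossing is *central* if $i$ and $j$ lie in the middle half of their block's indices and $\ell/4<i\le3\ell/4$. There are $\Omega(Lb)$ central crossings in all.

The *range* of a basin, for a given $\Gamma$, is the set of values of $f$ on the regions incident to it. This is an interval of integers. A crossing $v$ is *$w$-thick* if $\hat d(v,\partial)>2w$ and the range of its $w$-basin has length at least $10w$.

**LEMMA 3.5.** *Fix $\Gamma$.*

*(a) Every central crossing is $b/2^{10}$-thick.*

*(b) The ranges of two $w$-basins overlap in length at most $2w+1$.*

*(c) Let $w\ge b/2^{10}$. The pairs of all blocks that have a $w$-thick central crossing in a basin $K$ are $512$-linked to $K$.*

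PROOF. (a) Let $v=v_{ij}$ belong to block $t$. At every sector, $f$ or $f'$ lies outside the open interval $((t-1)b,tb)$. By (1), $\hat d(v,\partial)\ge b/8$. Follow $P'_j$ from $v$ to its first node on $P_{i-b/8}$ or $P_{i+b/8}$. The regions along this subpath have depth at least $b/8$. So the subpath lies in one $b/2^{10}$-basin, whose range has length at least $b/8$.

(b) Let $[a,a']$ be the range of $f$ on the walk of Lemma 2.2. The regions with $f>a'$ form a connected set, and their boundaries avoid the cut. So they cannot be incident to both basins. The same holds for $f<a$.

(c) Fix one such block and a cut with $K$ on one side. The range of $K$ contains a central index and has length at least $10w$. So $K$ meets at least $b/128$ red paths $P_i$ of the block.

Suppose fewer than $b/128$ paths of the block are cut. Then an uncut red path lies on the side of $K$. Every red path meets every blue path, so all uncut paths lie on that side. The other side then has at most two terminals of the block per cut path. If at least $b/128$ paths are cut, it has at most $4b$ terminals of the block, which is at most 512 per cut path. Sum over the blocks. □

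**Choosing a Scale:** The *scale* of a central crossing is the largest power of two $w\le\ell/2^{10}$ for which it is $w$-thick. By (a), $w\ge b/2^{10}$. The crossing is *global* if $w\ge\ell/2^{20}$ and *local* otherwise. Fix a scale $w$ and a type shared by $\Omega(Lb/\log n)$ central crossings, and ignore all others.

In the global case a *bundle* is the set of all indices of an interval with $2^{10}w\le\ell\le2^{20}w$. In the local case, cut the indices of each interval with $\ell>2^{20}w$ into consecutive *bundles* of $2^{10}w$ indices, the last possibly shorter. Bundles are unions of blocks.

There are $O(L/w)$ bundles, each with $O(wb)$ crossings. By (b), the crossings we kept from a bundle lie in $O(1)$ basins. Hence $\Omega(L/(w\log n))$ bundles are *rich*: some basin $K$ contains a set $X$ of $\Omega(wb/\log n)$ of their kept crossings.

**LEMMA 3.6.** *There is a power of two $\theta=\Theta(w/\log n)$ such that, for each rich bundle:*

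*(a) at least $\theta b$ nodes of $M_K$ are within $\hat d$-distance $2w$ of $X$;*

*(b) $|\mathcal S(Q,K)|\ge\theta$ for every frame $Q$ that contains at least $b$ pairs of each block with a crossing in $X$.*

PROOF. By (1), the indices $i$ and $j$ of the crossings of $X$ in a $\hat d$-ball of radius $\rho\ge1$ each take $O(\rho)$ values. Since $|i-j|<b$, the ball contains $O(\psi(\rho))$ of them.

The nodes of $X$ are eligible. By maximality, each node of $X\setminus M_K$ lies in a ball of some radius $\rho\le w$ that contains $\psi(\rho)$ nodes of $M_K$. Choose disjoint such balls greedily by decreasing radius. With tripled radii they cover $X\setminus M_K$. So $\Omega(|X|)$ nodes of $M_K$ are within $\hat d$-distance $2w$ of $X$, which proves (a).

At least $|X|/b^2$ blocks have a crossing in $X$, so (b) follows from Lemmas 3.5(c) and 3.1. Note that $\theta\ge1$ because $C$ is large. □

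It now suffices to route $\theta/\log^{O(1)}n$ pairs per rich bundle, on average.

### 3.3 Packing Supports along a Chain

Call a frame $Q=(I,J)$ good if some basin $K$ has $|\mathcal S(Q,K)|\ge\theta$ and at least $\theta b$ marked nodes in $T_{12w}(I\cup J)$. Put $\varphi(Q)=d(\mathrm{Out}(Q),\mathrm{In}(Q))/(2^{11}w)$. The first procedure applies Lemma 2.3 to each $Q_\Gamma$.

**LEMMA 3.7.** *In the local case, the chains found have total length at least a constant fraction of the number of rich bundles.*

PROOF. For a rich bundle, let $Q=(I,J)$ be the least frame containing its pairs and those of the two adjacent bundles. Since $\ell>2^{20}w$ and the bundle has a central crossing, these bundles exist and $Q$ lies in $Q_\Gamma$. The set $I\cup J$ contains every sector whose $f$-value is within $100w$ of an index of the bundle.

We claim that each $v\in X$ lies in $T_{8w}(I\cup J)$. It is not $2w$-thick, so there are two cases.

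* If $\hat d(v,z)\le4w$ for a sector $z$, then $z\in I\cup J$ by (1), and Lemma 2.1(c) applies.
* Otherwise the $2w$-basin of $v$ has a range shorter than $20w$. On any path from $x_v$ to $\partial$, the first region $y$ of depth at most $2w$ is incident to this basin. A sector nearest to $y$ has $f$-value within $22w$ of $f(x_v)$. Thus $y\in N_{2w}(I\cup J)$, and $v$ lies in $T_{2w}(I\cup J)$.

By Lemmas 3.6 and 2.1(c), $Q$ is good. In each interval, keep the rich bundles whose positions lie in the most popular class modulo 3. Their frames form a chain, and it is 1-spread because $f$ is 1-Lipschitz. □

**LEMMA 3.8.** *The odd-numbered frames of all the chains found have supports $A\supseteq N_{12w}(I\cup J)$ with pairwise disjoint $3w$-neighbourhoods. These supports can be computed in polynomial time.*

PROOF. Let $Q_j=(I_j,J_j)$, for $1\le j\le t$, be the chain of $\Gamma$, and put $\Delta=2^8w$. For $i\le j$ we have $d(\mathrm{Out}(Q_i),\mathrm{In}(Q_j))\ge2\Delta(j-i+1)$. Define the 1-Lipschitz function
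$$F(x)=\max\Big\{0,\ \max_j\big(j\Delta-d(x,\mathrm{In}(Q_j))\big)\Big\}.$$
Then $F\ge j\Delta$ on $\mathrm{In}(Q_j)$ and $F\le(j-1)\Delta$ on $\mathrm{Out}(Q_j)$. Consequently $(j-1)\Delta\le F\le j\Delta$ on $I_j\cup J_j$.

The cut of $\{F>(j-\frac12)\Delta\}$ contains an odd number of terminals of $I_j$, an odd number of $J_j$, and no others. So its dual contains a path of $G$ from a terminal of $I_j$ to one of $J_j$. The regions incident to this path form a connected set $C_j$, on which $F$ is within 3 of $(j-\frac12)\Delta$. Let $A_j=N_{12w}(I_j\cup J_j\cup C_j)$.

On $N_{3w}(A_j)$, the value of $F$ lies between $(j-1)\Delta-15w$ and $j\Delta+15w$. So these sets are disjoint for odd $j$.

To separate different intervals, we show that each $x\in N_{3w}(A_j)$ is strictly closer to the inner sectors of $\Gamma$ than to the other sectors. Within $15w$ of $I_j\cup J_j$ this follows from the definition of $A_\Gamma$. Within $15w$ of $C_j$ we have $F(x)>0$, so $d(x,\mathrm{In}(Q_l))<l\Delta$ for some $l$. The other sectors lie in $\mathrm{Out}(Q_1)$, which is at distance at least $2l\Delta$ from $\mathrm{In}(Q_l)$. □

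Applying Theorem 3.2 with $r=w$ to these supports settles the local case.

### 3.4 Packing Supports by Flows

The second procedure partitions $D$ by (P) with $\Delta=w$. A cell is *deep* if all its nodes have depth more than $w$, and *shallow* otherwise. A deep cell belongs to one basin, and adjacent deep cells belong to the same basin. Every marked node lies in a deep cell of its own basin. A *connector* from a deep cell to $\Gamma$ is a path of length at most $3w$ from the cell to $A_\Gamma$ whose other nodes lie in shallow cells.

For each basin $K$ form the following network.

* Its nodes are the deep cells of $K$, and a sink for each $\Gamma$ with $|\mathcal S(Q_\Gamma,K)|\ge\theta$.
* Arcs join adjacent cells, and lead from a cell to a sink when there is a connector.
* Every node has capacity $\theta$. A cell may supply up to $1/b$ for each marked node in it.

Using (S), assign each interval to one basin so as to maximize, within a factor of two, the total flow into assigned sinks.

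**LEMMA 3.9.** *In the global case, some assignment has flow $\theta$ for each rich bundle.*

PROOF. Assign the interval $\Gamma$ of a rich bundle to its basin $K$. Suppose block $t$ has a central crossing, so that $tb>\ell/4$. Discard the pairs that own one of its $b/4$ first sources or $b/4$ last sinks. At least $b$ pairs remain. The sectors next to their terminals have
$$f+f'\ge2b(t-1)+b/4>\ell/16>40w,$$
so these pairs lie in $Q_\Gamma$. By Lemma 3.6(b), $\Gamma$ is a sink in the network of $K$.

Take $\theta b$ marked nodes as in Lemma 3.6(a). By (1), each has $f\ge\ell/4-4w\ge252w$. From each, follow a path towards $\partial$ inside $\{f\ge252w\}$ until it first enters a shallow cell. Continue inside that cell to a node of depth at most $w$, and then along a shortest path to $\partial$. The part starting at the last deep cell is a connector to $\Gamma$, since it ends at a sector with $f>40w$.

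Send $1/b$ along each resulting route. The function $f$ is positive on all the deep cells used, so different intervals use different cells. □

Apply (C) to the supplies that the computed flow uses. For each tree of positive supply, let its *core* be the union of its cells, its connectors and $A_\Gamma$. The cores are connected and pairwise disjoint, since the paths $A_\Gamma$ are more than $40w$ apart. A ball of radius $w/\sigma$ meets at most $\sigma+1$ cores.

Put $r=\lfloor w/(6\sigma)\rfloor$, which is positive because $C$ is large. Two cores *conflict* if they are within distance $6r$. We bound the conflicts by the sampling argument of Clarkson and Shor [11].

Among any $t$ cores, sample each with probability $1/(\sigma+1)$, and assign each node of $D$ to its nearest sampled core, breaking ties in a fixed order. The resulting parts are connected, so their adjacency graph is planar. Two conflicting cores are adjacent in it if both are sampled and no other sampled core is within $6r$ of a midpoint of a shortest path between them. This has probability $\Omega(1/\sigma^2)$. Hence the $t$ cores have $O(\sigma t)$ conflicts.

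We can therefore greedily colour the cores with $O(\log n)$ colours so that conflicting cores differ. Keep the colour class of largest supply. Its cores have disjoint $3r$-neighbourhoods.

A core of supply $\mu\le(1+\ln k)\theta$ contains at least $\mu b$ nodes of $M_K$. Since $r=\Omega(\theta)$, Theorem 3.2 with $Q=Q_\Gamma$ routes $\mu/\log^{O(1)}n$ pairs near it. With Lemma 3.9 this settles the global case. Theorem 1.1 thus follows from Theorem 3.2.

## 4. ROUTING NEAR A SUPPORT

We now prove Theorem 3.2. We begin with two independent lemmas.

### 4.1 Straightening a Labelling

A *labelling* of a graph gives each oriented edge a reduced word $\lambda(e)$ in a free group, with $\lambda(\bar e)=\lambda(e)^{-1}$ for the reverse orientation. The label of a walk is the reduced product of its edge labels. *Switching* by words $g_x$ replaces $\lambda(xy)$ by $g_x^{-1}\lambda(xy)g_y$. A word is *mixed* if its cyclic reduction contains some letter with both signs.

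**LEMMA 4.1.** *Let a labelled connected graph have a nonempty set of fixed nodes. Suppose that*

*(a) $|\lambda(\gamma)|\le|\gamma|$ for every walk $\gamma$ between fixed nodes, and*

*(b) for every closed walk $\gamma$ that avoids the fixed nodes and has a mixed label, the cyclic reduction of $\lambda(\gamma)$ is shorter than $\gamma$.*

*Then we can switch at the other nodes so that every edge label has length at most one. This takes time polynomial in the size of the labelled graph.*

PROOF. Switching at non-fixed nodes preserves (a) and (b). Call a walk *taut* if its edge labels are nonempty and their concatenation is reduced. Let $|\lambda(e)|\ge2$, and consider the taut walks that start with $e$. Say that $e$ is *stuck* if

1. one of them ends at a fixed node, or
2. two of them have different last letters and end at the same node, or at the two ends of an edge with empty label.

This can be tested by a search over pairs (node, last letter).

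The edges $e$ and $\bar e$ are not both stuck. If both are stuck by 1, there is a taut walk through $e$ between fixed nodes, contrary to (a). Condition 2 gives a walk that starts with $e$, ends with $\bar e$, has at most one empty label, and has no cancellation. If $\bar e$ is stuck by 1, we extend both ends of this walk to a fixed node and again contradict (a). Otherwise both are stuck by 2 only. The two walks then combine into a closed walk through $e$ and $\bar e$ that avoids the fixed nodes. It has at most two empty labels and no cancellation, even cyclically, contrary to (b).

So assume $e$ is not stuck. Each node $x$ reached by a taut walk has a unique last letter $a_x$. Switch at these nodes by $g_x=a_x^{-1}$, and consider an edge $xy$.

* If its label was empty, it now has length at most one.
* Suppose its label is nonempty, $x$ is reached, and $a_x\lambda(xy)$ is reduced. Then $y$ is reached and $a_y$ is the last letter of $\lambda(xy)$, so the length is unchanged. The same holds with $x$ and $y$ exchanged.
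* In all other cases each reached end causes a cancellation, and the length does not increase.

The label of $e$ cancels at its head. It gets shorter unless a taut walk returns to the tail of $e$ and can continue along $e$. Traversing that closed walk many times would contradict (a). Hence $\sum_e\max(0,|\lambda(e)|-1)$ decreases, and we repeat. □

### 4.2 Creating a Slow Permutation Network

**LEMMA 4.2.** *Let $m\le n$, and let $\pi$ be a permutation of $\{1,\dots,m\}$ that preserves each part of a partition into intervals of size at most $2b$. Let $\tau\ge1$ be an integer, and let $q$ be at least a suitable constant times $\tau^2mb\log n$. We can compute integers $p_1,\dots,p_q$ and a set of active indices such that exchanging positions $p_j$ and $p_j+1$ for the active $j$, in order, performs $\pi$, and*
$$|p_i-p_j|=O\big(1+(\sqrt t+t/b)/\tau\big),\qquad t=|i-j|.\tag{2}$$

PROOF. We define two routines on an interval of $2^a$ positions. SWAP exchanges its halves and REVERSE reverses it. For $a=1$ each is a single exchange. For $a>1$, SWAP calls SWAP on the middle half, the left half, the right half, and the middle half again. REVERSE calls REVERSE on both halves and then makes the same four calls.

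REVERSE exchanges every two items exactly once. By the subword property [2, Section 2.2], every permutation of the interval has a reduced word among the subsequences of these exchanges. Such a word stays within the parts that the permutation preserves.

View $p_j$ as the position of a head. In a call on $2^a$ positions, insert $4^a$ idle steps at the start, at the end, and between consecutive subcalls. During these steps the head moves at uniform speed, up to rounding, to where it is next needed. It starts and ends each call at the left end of the interval. The call then takes $O(a4^a)$ steps.

Consider $t$ consecutive steps, and the least $a\ge1$ with $4^a\ge t$. They meet $O(1)$ calls on $2^a$ positions. They also meet $O(1)$ idle stretches of larger calls, in which the speed is at most $2^{-a}$. So the head moves $O(\sqrt t)$.

Now let $u$ be the least power of two with $u\ge\min(2b,m)$. Run REVERSE on the intervals of $2u$ positions starting at $1,u+1,2u+1,\dots$ up to $m$, with $u^2$ idle steps between runs. Each part lies in one of these intervals, and we activate the exchanges that permute it there. This takes $O(mb\log n)$ steps. If there are several runs then $u\ge2b$, so (2) holds with $\tau=1$. Finally, follow each step by $\tau^2-1$ idle steps in place, and pad with idle steps at the end. □

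### 4.3 Drawing the Network along a Tree

Write $\mathcal S=\mathcal S(Q,K)$ and $M=M_K\cap[A]$, and let $m_0=\min\{r,|\mathcal S|,|M|/b\}$. Put $U=T_{2r}(A)$ and $G_0=G_U$. The graph $G_0$ is connected, contains the terminals of $\mathcal S$, and uses only permitted edges. So we can always route one pair, and we may assume that $m_0$ exceeds any fixed power of $\log n$ that we need.

Every region outside $U$ reaches $\partial$ within $D-U$. Hence the bounded faces of $G_0$ are the nodes of $D_1=D[U\setminus\partial]$. By eligibility and Lemma 2.1(c),
$$\hat d(y,M)>r\quad\text{for every region }y\notin V(D_1).\tag{3}$$

Fix a small constant $c_1$ and a large constant $c_2$, and put
$$\epsilon=c_1/\log^3n,\quad h_1=\lceil1/\epsilon\rceil,\quad h_2=\lceil c_2h_1\log n\rceil,\quad\tau=\lceil\Lambda/\epsilon\rceil.$$
The constants hidden in the estimates of Section 4.4 do not depend on $c_1$ or $c_2$.

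**Thinning:** Greedily thin $M$ so that its nodes are more than $100\Lambda h_2$ apart in $\hat d$. By the density bound this loses a poly-logarithmic factor. Then pass to the subset given by (U). From now on only these nodes are called marked, and $q=|M|$.

The set $\mathcal S$ is $c$-linked for a constant integer $c$. List its terminals in cyclic order and discard the $O(c)$ pairs whose two ends are within $2c$ places. Greedily keep a constant fraction of the pairs so that all kept terminals are more than $2c$ places apart. An interval with $j\ge2$ kept terminals has at least $cj$ terminals of $\mathcal S$, and a nonempty interval has $\kappa\ge1$. So the kept pairs are 1-linked.

Choose $m=m_0/\log^{O(1)}n$ of them, with $m\le\epsilon r/\Lambda$ and with $m$ small enough for Lemma 4.2 to apply. Let $D_0$ be the dual disc of $G_0$ with only these $2m$ terminals, and let $\partial_0$ be its bounding cycle. Deleting its sectors leaves $D_1$.

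**Cells:** For $x\in V(D_1)$ put $h(x)=1+\min\{\hat d(x,M),r\}$. Give an edge $xy$ the length $1/\min(h(x),h(y))$, and apply (P) to $D_1$ with $\Delta=1/10$. Fix a shortest-path tree in each cell.

Along an edge, $\ln h$ changes by at most the length of the edge. It follows that:

* the tree of the cell of $x$ lies within $h(x)/4$ edges of $x$;
* a walk in $D_1$ from $x$ with at most $h(x)/(20\sigma)$ edges meets at most $\sigma$ cells.

**Zones:** For each power of two $\rho$ with $4\le\rho\le r/(24\Lambda)$, let $X_\rho$ be the union of the cells that contain a node with $h\le\rho$. Then $h\le2\rho$ on $X_\rho$. Add to each component of $D_1[X_\rho]$ its bounded faces, and keep the maximal resulting sets. Thicken them slightly into closed discs, a little more for larger $\rho$. These discs are the *zones of level $\rho$*.

The zones are nested or disjoint, and their bounding circles are disjoint. No cell tree meets a circle. Each edge crosses each circle at most once, and at most two circles per level.

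If $h(x)\le\rho$, then the zone of level $\rho$ containing $x$ also contains the marked nodes nearest to $x$. Indeed, a filled ball realizing the distance is connected and has $h\le\rho$, and so do the regions around the marked node.

Along an edge of $D_1[X_\rho]$ the nearest marked node moves by at most $4\rho$. By (U), each component therefore has $\hat d$-diameter at most $8\Lambda\rho$. By Lemma 2.1(b),
$$\text{the nodes of a zone of level }\rho\text{ lie in a filled ball of radius }24\Lambda\rho.\tag{4}$$
In particular the zone contains at most $\psi(24\Lambda\rho)$ marked nodes.

**The Tree:** We draw a plane tree whose leaves are the marked nodes, viewed as points in the faces of $D_0$. It enters the disc across the edge of $\partial_0$ belonging to the first source. It avoids the nodes of $D_0$ and the cell trees, crosses each circle at most once, and crosses each edge $O(\log n)$ times.

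To construct it, fix one point on each circle. The circles cut the disc into connected parts, which stay connected when the nodes and cell trees are removed. The remaining segments of edges cut each part into pieces. Following a spanning tree of the adjacency graph of these pieces, join the fixed points and marked nodes of the part, crossing each segment at most once. In the outermost part also join the entry point. Then prune all branches without marked nodes.

Number the marked nodes $v_1,\dots,v_q$ in their order around the tree, in the rotational direction of the terminals. The marked nodes below a branch are consecutive, and so are those in a zone. A branch inside a zone has only marked nodes of that zone below it.

**The Wires:** List the sources in increasing order and the sinks in decreasing order. The chosen pairs are blocked, so they define a permutation to which Lemma 4.2 applies. Step $j$ of the network will take place at $v_j$.

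Our letters are *wires*. Let $W_0$ be a word of $m$ distinct letters, the $i$-th being a wire that starts at the $i$-th source. If $j$ is idle, put $W_j=W_{j-1}$. If $j$ is active, the two wires in positions $p_j$ and $p_j+1$ end at $v_j$. We obtain $W_j$ by replacing them with two new wires that start there. The $i$-th wire of $W_q$ ends at the $i$-th sink. Edge-disjoint paths for all the wires, joined crosswise at the active nodes, route the $m$ pairs.

A curve that crosses a branch with $v_{i+1},\dots,v_{i'}$ below it reads $W_iW_{i'}^{-1}$ in the positive direction, and the inverse in the other. Label each edge of $D_0$ by the product of what it reads. The product around each branch point is trivial. So the label of a walk depends only on its homotopy class in the disc minus $M$.

We now switch twice. The cycle $\partial_0$ has label $W_0W_q^{-1}$, all on its first edge. Switch at the sectors, by words of length at most $2m$, so that the edge of each terminal carries exactly its own letter of this word.

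Next let $g_j$ be the prefix of $W_j$ occupying the positions before $p_j$. Switch at each $x\in V(D_1)$ by $g_j$, where $v_j$ is a marked node nearest to $x$. Call the resulting labelling $\lambda$.

The word $u_j=g_j^{-1}W_{j-1}W_j^{-1}g_j$ is empty if $j$ is idle. If $j$ is active, it consists of the four distinct wires at $v_j$.

Suppose Lemma 4.1 applies with the sectors fixed. Afterwards each edge of $G_0$ carries at most one wire. Switching preserves the labels on $\partial_0$ and the exponent sums around each face of $D_0$. So the edges carrying a given wire have odd degree exactly at its two ends, and they contain a path between those ends. It remains to verify the hypotheses of Lemma 4.1.

### 4.4 Bounding the Labels

We use the following observation repeatedly. If a closed walk in $D_1$ stays within distance $\rho$ of a region $y$ with $\hat d(y,M)>\rho$, then none of its cycles encloses a marked node. Its label is therefore empty.

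**CLAIM 4.3.** *A path in the tree of the cell of $x$ has a label of length $O(1+\epsilon h(x))$. An edge of $D_1$ at $x$ has a label of length $O((1+\epsilon h(x))\log n)$. Every edge of $D_0$ has a label of length $O(m\log n)$.*

PROOF. The last statement follows from the bound on the number of times the tree crosses an edge. For the others, take the least level $\rho\ge2h(x)$. If there is none, then $m=O(\epsilon h(x))$ and both bounds are immediate.

Otherwise the zone of level $\rho$ at $x$ contains the cell of $x$, the edges at $x$, and the marked nodes nearest to all their nodes. By (4) and (2), the head moves $O(1+\Lambda\rho/\tau)=O(1+\epsilon h(x))$ during the steps that take place in this zone. The words $W_i$ before and after these steps agree outside a window of that width.

Hence, for these words and steps, $g_j^{-1}g_{j'}$ and $g_j^{-1}W_iW_{i'}^{-1}g_{j'}$ have length $O(1+\epsilon h(x))$. A path in the cell tree has a label of the first form. An edge label is a product of $O(\log n)$ words of these forms. □

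**CLAIM 4.4.** *If $\gamma$ is a walk in $D_1$ that ends at $y$ and has $h\ge h_1$ throughout, then $|\lambda(\gamma)|\le(|\gamma|+h(y))/10$.*

PROOF. Cut $\gamma$ into pieces so that a piece starting at $x$ has $\lfloor h(x)/(20\sigma)\rfloor\ge h(x)/(40\sigma)$ edges, except that the last may be shorter.

A piece meets at most $\sigma$ cells. So its ends are joined by a walk made of at most $\sigma$ paths in cell trees and at most $\sigma$ of its own edges. Both walks stay at distance less than $h(x)/2\le\hat d(x,M)$ from $x$, so they have the same label. By Claim 4.3 this label has length $O(\epsilon h(x)\log^2n)$.

This is $O(\epsilon\log^3n)$ per edge for a full piece, and $O(\epsilon h(y)\log^2n)$ for the last piece. Choose $c_1$ small. □

**Walks near a Marked Node:** Let $Z_j$ be the $\hat d$-ball of radius $h_2$ around $v_j$. It lies in a zone of level at most $4h_2$. By (4) and the thinning, $v_j$ is the only marked node in that zone. So a closed walk $\gamma$ in $Z_j$ has label $u_j^t$, where $t$ is its winding number around $v_j$. This label is not mixed.

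The walk crosses each of the four edge-disjoint paths from $v_j$ to the terminals at least $|t|$ times. Hence
$$|\lambda(\gamma)|\le4|t|\le|\gamma|.\tag{5}$$

Let $\Omega_j$ be a filled ball of radius $3h_1$ containing the $\hat d$-ball of radius $h_1$ around $v_j$. Consider a walk $\gamma$ in $D_1$ of one of two kinds: it is closed and lies in no single $Z_j$, or it begins and ends at nodes with $h=r+1$.

Take each maximal subwalk that lies in some $Z_j$ and meets $\Omega_j$, and trim it to its first and last nodes in $\Omega_j$. Call the results *visits*, and the remaining subwalks *transits*. Let there be $\nu$ visits, and let the transits have total length $\Theta$.

The ends of a visit lie in the ball whose filling is $\Omega_j$, so a path of at most $6h_1$ edges in that ball joins them. By Claim 4.3 and (5), the label of a visit exceeds the visit in length by $O(h_1\log n)$.

Transits have $h\ge h_1$, and those that end at a visit end with $h=O(h_1)$. The transit after each visit leaves $Z_j$, so $\Theta\ge\nu h_2/2$. For large $c_2$, all the additive terms at visits sum to at most $\Theta/10$. Claim 4.4 now gives
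$$|\lambda(\gamma)|\le|\gamma|-\tfrac45\Theta+\eta.\tag{6}$$
Here $\eta=0$ for a closed walk that is started at a visit, and $\eta=(r+1)/10$ for a walk of the second kind.

**Condition (b):** Let $\gamma$ be a closed walk in $D_1$ with a mixed label. It lies in no single $Z_j$. If it has a visit, (6) gives the strict inequality.

Otherwise $h\ge h_1$ throughout. The label is nonempty, so $|\gamma|\ge h(x)-1$ at the base point $x$. By Claim 4.4, $|\lambda(\gamma)|\le(2|\gamma|+1)/10<|\gamma|$.

**Condition (a):** It suffices to consider a walk $\gamma$ between sectors of $D_0$ whose interior nodes lie in $D_1$.

First let $|\gamma|\ge r$. Remove its first and last edges, whose labels have length $O(m\log n)$, and so at most $r/10$ in total. By (3), what remains is a walk of the second kind. It has $\Theta\ge r/2$, since it either has no visit or must first descend from $h=r+1$ to $h=O(h_1)$. Thus (6) gives $|\lambda(\gamma)|\le|\gamma|$.

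Now let $|\gamma|<r$. View $\gamma$ as a walk in $D$; its ends lie outside $D_1$. By (3), its closed subwalks in $D_1$ have empty labels, and we erase them. What remains either retraces one edge, and has an empty label, or is dual to a cut of $G_0$. We claim that one side of this cut has no marked node and at most $|\gamma|$ chosen terminals.

* Suppose an end of $\gamma$ lies outside $U$. Then $\gamma$ avoids $[A]$, so it crosses no edge of $G_{[A]}$. This connected graph contains $M$ and all the chosen terminals, and the other side has none of them.
* Otherwise both ends are sectors of $D$. Then $\gamma$ is dual to a cut of $G$, and all its regions have depth at most $w$. So $K$ lies on one side. The terminals on the other side form an interval $Y$ with $\kappa(Y)\le|\gamma|$, and the chosen pairs are 1-linked.

The walk $\gamma$ is homotopic, in the disc minus $M$, to the part of $\partial_0$ on that side. This part has one letter for each chosen terminal on it, so $|\lambda(\gamma)|\le|\gamma|$.

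Lemma 4.1 therefore applies, and all $m$ pairs are routed. This completes the proofs of Theorems 3.2 and 1.1. □

## 5. CONCLUDING REMARKS

Theorem 1.1 extends to nonnegative weights on the pairs with a further $O(\log k)$ loss. Discard the pairs whose ends are disconnected, and then those lighter than a $1/(2k)$ fraction of the heaviest remaining pair. Solve each class of weights within a factor of two separately.

The exponent in our ratio is large, and we have not tried to reduce it. We do not know whether OS instances admit a constant factor approximation without congestion. We also leave open the case in which the terminals lie on two faces.

## 6. REFERENCES

[1] S. Bhatt and F. T. Leighton. A framework for solving VLSI graph layout problems. *JCSS*, 28, 1984.

[2] A. Björner and F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.

[3] C. Chekuri, S. Khanna, and F. B. Shepherd. Edge-disjoint paths in planar graphs with constant congestion. *Proc. of ACM STOC*, 2006.

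[4] C. Chekuri, S. Khanna, and F. B. Shepherd. An $O(\sqrt n)$ approximation and integrality gap for disjoint paths and unsplittable flow. *Theory of Computing*, 2, 2006.

[5] C. Chekuri, G. Naves, and F. B. Shepherd. Maximum edge-disjoint paths in $k$-sums of graphs. *Proc. of ICALP*, 2013.

[6] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *JACM*, 54, 2007.

[7] M. Chudnovsky, Z. Dvořák, T. Klimošová, and P. Seymour. Immersion in four-edge-connected graphs. *JCTB*, 116, 2016.

[8] J. Chuzhoy, D. H. K. Kim, and S. Li. Improved approximation for node-disjoint paths in planar graphs. *Proc. of ACM STOC*, 2016. arXiv:1603.05520.

[9] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. New hardness results for routing on disjoint paths. *Proc. of ACM STOC*, 2017.

[10] J. Chuzhoy, D. H. K. Kim, and R. Nimavat. Improved approximation for node-disjoint paths in grids with sources on the boundary. *Proc. of ICALP*, 2018.

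[11] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[12] U. Feige. Approximating the bandwidth via volume respecting embeddings. *JCSS*, 60, 2000.

[13] A. Filtser. Scattering and sparse partitions, and their applications. *Proc. of ICALP*, 2020. arXiv:2001.04447, Theorem 4.

[14] M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 8, 1978.

[15] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[16] K. Kawarabayashi and Y. Kobayashi. An $O(\log n)$-approximation algorithm for the edge-disjoint paths problem in Eulerian planar graphs. *ACM Trans. Algorithms*, 9, 2013.

[17] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Programming*, 7, 1974.

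[18] M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 9, 2007.

[19] G. Naves. The hardness of routing two pairs on one face. *Math. Programming*, 131, 2012.

[20] G. Naves, F. B. Shepherd, and H. Xia. Maximum weight disjoint paths in outerplanar graphs via single-tree cut approximators. *Proc. of IPCO*, 2021.

[21] H. Okamura and P. D. Seymour. Multicommodity flows in planar graphs. *JCTB*, 31, 1981.

[22] N. Robertson and P. D. Seymour. Graph minors XI: Circuits on a surface. *JCTB*, 60, 1994.

[23] A. Schrijver. Disjoint homotopic paths and trees in a planar graph. *Discrete Comput. Geom.*, 6, 1991.

[24] A. Schrijver. Finding $k$ disjoint paths in a directed planar graph. *SIAM J. on Comp.*, 23, 1994.

[25] W. Schwärzler. On the complexity of the planar edge-disjoint paths problem with terminals on the outer boundary. *Combinatorica*, 29, 2009.

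[26] L. Séguin-Charbonneau and F. B. Shepherd. Maximum edge-disjoint paths in planar graphs with congestion 2. *Proc. of IEEE FOCS*, 2011.
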